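# Network Flow Lower Bounds for All Optimal One-Inclusion Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-inclusion graph algorithm, which learns a binary classifier by orienting a graph so as to minimize its largest out-degree. Warmuth conjectured that it is an optimal PAC learner. Some orientations are known to fail, but it has remained open whether a good choice among the minimizers always exists. We show that it does not. Our tool comes from the flow formulation of structured sparsity, where a saturated cut fixes the flow on the edges that cross it. We build classes of VC dimension $d$ in which the position of this cut is a checksum of the sample. On these classes, every minimizing orientation, deterministic or randomized, has error $\Omega(d/(n\delta))$ with probability $\delta$, so that Markov's inequality is tight. A second construction shows that optimality already fails in dimension two, and that no constant approximation factor restores it.

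**Keywords:** network flows, minimum cuts, one-inclusion graphs, PAC learning

## 1 Introduction

Realizable binary classification is a basic model of statistical learning. Given $n$ examples and a class of VC dimension $d$, the best error achievable with confidence $1-\delta$ has order $(d+\ln(1/\delta))/n$. Several voting schemes attain this rate [1, 2, 3, 4].

An older candidate is the one-inclusion graph algorithm [5]. It builds a graph on the labelings of the sample and, in its usual form, selects an orientation with the smallest maximum out-degree [6, 7, 8]. Its expected error is at most $d/(n+1)$, and Warmuth conjectured that it also attains the optimal high-probability rate [6]. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy showed that *some* orientations do not [9]. Their result leaves open whether the algorithm can be repaired by breaking ties well, for instance at random, by balancing the out-degrees, or by a rule tailored to the class.

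We answer this question with an idea of Mairal, Jenatton, Obozinski and Bach [10]. They express the proximal operator of a sum of $\ell_\infty$-norms as a quadratic min-cost flow. They then use minimum cuts to find arcs that carry no flow at the optimum. Orienting a one-inclusion graph is a flow problem on the same type of network. We use their argument in reverse, and design the network so that its cut dictates a wrong prediction.

Our results are as follows:

- We construct binary classes on which all minimizing orientations have error $\Omega(d/(n\delta))$ with probability $\delta$. This matches the upper bound, and the bad samples are the same for all orientations (Theorem 1).
- We show that a PAC-optimal minimizing orientation exists for every class of VC dimension $d$ if and only if $d\le1$ (Corollary 1).
- We show that, for every constant $C$, there is a class on which all $C$-approximate minimizers fail to be PAC optimal (Theorem 2).

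## 2 One-Inclusion Learners

A hypothesis is a subset of a countable domain, which will be $\mathbb Q$ in our constructions. Given a class $\mathcal H$ and a finite set $T$, the *one-inclusion graph* $G(T)$ has the traces $h\cap T$, $h\in\mathcal H$, as vertices. Two traces are adjacent when they differ in one point. Writing $e(U)$ for the number of edges inside a vertex set $U$, we define the density

$$\rho(T)\triangleq\max_{U\neq\emptyset}\ e(U)/|U| .$$

A *flow* $\xi$ divides one unit from each edge between its two endpoints. The *load* $\bar\xi_v$ is the total received by the vertex $v$. An integral flow is an orientation, and its loads are the out-degrees.

A *one-inclusion learner* fixes a flow on each graph $G(T)$. Given a sample $S$ labeled by a target $f\in\mathcal H$ and a new point $x$, it considers $T=S\cup\{x\}$. If only one label of $x$ is consistent with the sample, it predicts that label. Otherwise, the two consistent traces form an edge, and the learner rejects each endpoint with probability equal to the flow that this endpoint receives. Its probability of a mistake is thus the flow sent to $f\cap T$. We denote by $\operatorname{err}(S)$ the mean of this probability over $x\sim P$.

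Conventions differ on the treatment of repeated points. Our lower bounds only use samples without repetitions, so they hold under all of them.

The smallest possible maximum load is $\rho(T)$ for general flows and $\lceil\rho(T)\rceil$ for integral ones (Lemma 1 below). To cover both cases, we call a learner **min-max** if

$$\max_v\bar\xi_v\le\lceil\rho(T)\rceil\quad\text{for all }T. \tag{1}$$

Since $\rho(T)\le d$, the leave-one-out argument of [5] and Markov's inequality show that such a learner satisfies

$$\Pr\Big[\operatorname{err}(S)\ge\frac{d}{n\delta}\Big]\le\delta,\qquad S\sim P^n. \tag{2}$$

A learner is **PAC optimal** if, for some constant $c$ and all $P,f,n,\delta$, its error is at most $c(d+\ln(1/\delta))/n$ with probability at least $1-\delta$. Our negative results hold even if $c$ depends on the class.

### 2.1 Earlier Lower Bounds

The construction of [9] applies to every VC class with arbitrarily large star sets. It uses Varshamov–Tenengolts codes [11] to concentrate the mistakes on samples with a prescribed checksum. The code is put into the orientation by hand, and the same class may also admit good orientations. For intersection-closed classes, for example, the closure algorithm is PAC optimal [12]. It is noted in [9] that flow arguments are not known to lead to this orientation. A later bound [13] concerns a uniformly random minimizer under adversarial insertions of examples, which is a different model.

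We borrow the checksum from [9]. The new difficulty is that the learner now chooses the orientation. The checksum must therefore be computed by the class itself, without increasing its VC dimension.

## 3 A Minimum-Cut Construction

In this section, we establish the following result.

**Theorem 1 (Markov's inequality is tight for all min-max learners).** *For every $k\ge2$, there is a class $\mathcal H_k$, made of unions of at most $k+6$ intervals and containing $\emptyset$, with the following property. For all $0<\delta\le1/240$ and $n\ge4k^2\delta^{-1}\ln(k/\delta)$, there is a finitely supported distribution $P$ such that, for the target $\emptyset$,*

$$\Pr_{S\sim P^n}\Big[\text{every min-max learner has }\operatorname{err}(S)\ge\frac{k}{4000\,n\delta}\Big]\ge\delta .$$

The VC dimension of $\mathcal H_k$ is at most $2k+12\le8k$. The theorem thus matches Eq. (2) up to a universal constant.

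We begin with the link to structured sparsity. Take the vertices of a graph as variables and its edges as overlapping groups, and let $\Omega(\mathbf w)=\sum_e\|\mathbf w_e\|_\infty$. By [10], the proximal problem for $\Omega$ at the vector $t\mathbf 1$ is dual to minimizing $\frac12\sum_v(t-\bar\xi_v)^2$, where each edge emits at most one unit. When $t$ exceeds all degrees, each edge emits exactly one unit, and the objective reduces to $\sum_v\bar\xi_v^2$.

The next lemma collects known properties of this network. Part (i) is a case of [14], part (ii) is the form we need of the cut property used in [10], and part (iii) is Hakimi's theorem [15].

**Lemma 1 (Saturated cuts).** *Consider a finite graph of density $\rho$.*

*(i) Every flow has maximum load at least $\rho$, with equality for the minimizers of $\sum_v\bar\xi_v^2$.*

*(ii) Suppose that all loads are at most $k$ and that $e(U)\ge k|U|$. Then each edge with exactly one endpoint in $U$ sends its whole unit to the other endpoint.*

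*(iii) Given integers $c_v\ge0$, an integral flow with $\bar\xi_v\le c_v$ exists if and only if $e(U)\le\sum_{v\in U}c_v$ for all $U$.*

For (i) and (ii), note that the total load of $U$ is $e(U)$ plus the flow received from its boundary edges. This gives (ii) and the inequality in (i). At a quadratic minimizer, no edge feeds an endpoint that is strictly more loaded than the other. The set of most loaded vertices therefore receives no boundary flow, which gives the equality.

To force a mistake at $x$ for the target $\emptyset$, it now suffices to exhibit two objects. The first is a flow with loads at most $k$. The second is a set $U$ with $e(U)\ge k|U|$ that contains $\{x\}$ but not $\emptyset$.

### 3.1 Graph Model

The number of sample points in a given interval is random, so we need families whose edge counts remain exact as this number varies. We write $\oplus$ for symmetric difference and extend it elementwise to families. Translating a family by a fixed set does not change its graph. If $\mathcal A$ and $\mathcal B$ have disjoint supports, the graph of $\mathcal A\oplus\mathcal B$ is the Cartesian product of their graphs.

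For disjoint sets $Y,D\subset\mathbb Q$, we use three families:

- $\operatorname{Cyc}(Y)$ consists of the initial and final segments of $Y$, including $\emptyset$ and $Y$.
- $\operatorname{Gap}(Y,D)$ consists of the initial segments of $Y$, and of the sets $I\cup D$ with $I$ a final segment of $Y$.
- $\operatorname{Arc}(Y)$ consists of the sets $Y\cap J$ and $Y\setminus J$, with $J$ an interval.

**Lemma 2 (Building blocks).** *Let $m=|T\cap Y|$.*

*(a) The graph of $\operatorname{Cyc}(Y)$ is an edge if $m=1$ and a cycle if $m\ge2$.*

*(b) For $m\ge2$, the graph of $\operatorname{Gap}(Y,D)$ is a cycle if $|T\cap D|=1$, and two disjoint paths if $|T\cap D|\ge2$.*

*(c) For $m\ge4$, the graph $(V,E)$ of $\operatorname{Arc}(Y)$ satisfies $|E|=2|V|-4$. Given two non-adjacent vertices, it has a flow with load $0$ at both and at most $2$ elsewhere.*

*(d) A product of $r$ cycles has $r$ times as many edges as vertices, and a flow with all loads equal to $r$. The product of a cycle and a forest has a flow with load $0$ at any given vertex and at most $2$ elsewhere.*

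The proof is in Appendix A.

### 3.2 Computation of a Checksum

Algorithm 1 assembles these blocks. It uses pairwise disjoint nondegenerate intervals of two kinds. *Cells* will contain one sample point on average, and *anchors* will all contain at least two.

---

**Algorithm 1.** Construction of the class $\mathcal N(q,a)$.

**Inputs:** an odd prime $q$ and a residue $a\in\mathbb Z_q$. Set $K=(q-1)/2$ and $t_i=i(i+1)/2\bmod q$.

1. *Intervals.* Take cells $R_0,\dots,R_K$ and main anchors $A_\alpha,B_\alpha$ for $\alpha\in\mathbb Z_q$. Give each main anchor $F$ three auxiliary anchors $F^1,F^2,F^3$. Take two more anchors $Y_1,Y_2$.

2. *States.* For $0\le i\le K$, layer $i$ consists of the $q$ sets $A_\alpha\cup B_\beta$ with $\alpha+\beta=t_i$.

3. *Links.* For $1\le i\le K$, draw two paths from each state of layer $i-1$:
$$A_\alpha\cup B_\beta\ \to\ A_\alpha\cup A_{\alpha+i}\cup B_\beta\ \to\ A_{\alpha+i}\cup B_\beta,$$
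$$A_\alpha\cup B_\beta\ \to\ A_\alpha\cup B_\beta\cup B_{\beta+i}\ \to\ A_\alpha\cup B_{\beta+i}.$$
Label both links of the first path $(i,1)$, and both links of the second $(i,0)$.

4. *Exits.* For $1\le j\le K$, draw the path
$$A_j\cup B_{t_K-j}\ \to\ A_j\cup R_j\ \to\ R_j .$$
Label its first link $*$ and its last link $(j,1)$.

5. *Gates.* For each link $e=(u,v)$, let $F$ be the unique main anchor in $u\oplus v$, and let $w_e=u\cup F^1$. Define the *sphere* and the *switch* of $e$ by
$$\Sigma_e=u\oplus\operatorname{Arc}\big((u\oplus v)\cup F^1\big),\qquad \Lambda_e=w_e\oplus\operatorname{Cyc}(F^2)\oplus Z_e,$$
where
$$Z_e=\begin{cases}\operatorname{Cyc}(R_0\cup R_i)&\text{for the label }(i,1),\\ \operatorname{Gap}(F^3,R_0\cup R_i)&\text{for the label }(i,0),\\ \operatorname{Cyc}(F^3)&\text{for the label }*.\end{cases}$$

6. *Root.* With $s=A_a\cup B_{-a}$, the *root* is the family $s\oplus\operatorname{Cyc}(Y_1)\oplus\operatorname{Cyc}(Y_2)$.

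**Return:** the union of all spheres, all switches, the root and $\{\emptyset\}$.

---

We call the endpoints of links *nodes*, and the nodes $R_j$ *leaves*. A set $T$ is *regular* if it has at least two points in each anchor and exactly one in $R_0$. Let $z_i(T)$ be $1$ if $T$ meets $R_i$ and $0$ otherwise, and define the checksum

$$\sigma(T)\triangleq a+\sum_{i=1}^K i\,z_i(T)\pmod q .$$

A link is *active* if its label is $*$ or of the form $(i,z_i(T))$.

Informally, give every vertex capacity $2$. The root uses all of its own capacity, and so does the switch of an active link. A sphere has four spare units, so it is saturated as soon as two of its vertices are. Saturation therefore spreads from the root along the active links, and can only reach the leaf indexed by $\sigma(T)$. The next proposition, proved in Appendix B, makes this precise.

**Proposition 1 (Position of the cut).** *Let $T$ be regular, and consider the graph of $\mathcal N(q,a)$.*

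*(i) There is a flow with all loads at most $2$ and load at most $1$ at $\emptyset$.*

*(ii) If $\sigma(T)=j\in\{1,\dots,K\}$ and $T\cap R_j=\{x\}$, there is a vertex set $W$ with $e(W)\ge2|W|$ that contains $\{x\}$ but not $\emptyset$.*

Suppose that a regular training sample has checksum $0$. A test point in an empty cell $R_j$ changes the checksum to $j$, and Lemma 1(ii) forces a mistake. The learner thus errs on all empty cells at once.

### 3.3 Dependence on the Dimension

Fix $k\ge2$, an odd prime $q\ge k$ and a vector $\mathbf a\in\mathbb Z_q^k$. Build the classes $\mathcal N(q,a_1),\dots,\mathcal N(q,a_k)$ on disjoint intervals, except that they share the cell $R_0$. Give the $\ell$-th class $k-2$ further anchors $Y_{\ell,3},\dots,Y_{\ell,k}$, and set

$$\mathcal M_\ell\triangleq\mathcal N(q,a_\ell)\oplus\operatorname{Cyc}(Y_{\ell,3})\oplus\dots\oplus\operatorname{Cyc}(Y_{\ell,k}). \tag{3}$$

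The *block* $(q,\mathbf a)$ is $\mathcal M_1\cup\dots\cup\mathcal M_k$. The class $\mathcal H_k$ is the union of all blocks, placed on disjoint parts of $\mathbb Q$.

The extra cycles raise the density to $k$. The target can then absorb one forced mistake from each $\mathcal M_\ell$, which multiplies the probability of a bad sample by a factor of order $k$. Appendix B completes the proof of Theorem 1.

## 4 Small Dimensions and Approximate Minimizers

Theorem 1 relies on exact saturation. We now use a cut around a single vertex, which gives a smaller error but tolerates a large amount of slack.

For each $M\ge2$, take disjoint intervals $C_0$ and $C_{i,b}$, with $i\in[d]$ and $b\in[M]$, which we again call cells. For $u\in[M]^d$, define

$$h_u\triangleq C_0\cup\bigcup_{i=1}^dC_{i,u_i},\qquad h_u^{-i}\triangleq h_u\setminus C_{i,u_i}.$$

Let $\mathcal F_d$ consist of all these sets, with different values of $M$ placed on disjoint parts of $\mathbb Q$.

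**Theorem 2 (Lower bound with slack).** *The class $\mathcal F_d$ has VC dimension $d$. Let $\gamma>0$, and consider a learner whose maximum load is at most $d-\gamma$ whenever $\rho(T)\le d/(d+1)$. For all sufficiently large $n$, there are a target and a distribution such that*

$$\Pr\Big[\operatorname{err}(S)\ge\frac{\gamma\ln n}{2dn}\Big]\ge\frac{\gamma e^{-d}}{4d^2\ln n}.$$

At this confidence level and for fixed $d$, a PAC-optimal learner has error $O(\ln\ln n/n)$. The factor $\ln n$ comes from a coupon-collector effect, as in lower bounds for empirical risk minimization [17]. Both results of this section are proved in Appendix C.

**Corollary 1 (Thresholds for optimality).**

*(a) Every class of VC dimension at most one has a PAC-optimal deterministic min-max learner. For every $d\ge2$, some intersection-closed class of VC dimension $d$ has no PAC-optimal min-max learner.*

*(b) On $\mathcal F_d$, no learner with loads at most $C\lceil\rho(T)\rceil$ is PAC optimal if $C<d$. The same holds for loads at most $C\rho(T)$ if $C<d+1$. In particular, the quadratic min-cost flow fails in dimension one.*

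Part (a) also addresses the remark of [9] on closure algorithms. A class can have a PAC-optimal orientation while every minimizing orientation fails.

## 5 Conclusion

We have shown that no tie-breaking rule makes the min-max one-inclusion algorithm PAC optimal. Its worst-case error at confidence $1-\delta$ has order $d/(n\delta)$ in the range of Theorem 1, because a saturated cut can compute a checksum of the sample. Orientation constraints have been used as logic gates before [16]. Here the gates are realized by traces of a fixed VC class on a random sample.

Theorem 1 uses a purpose-built class, and its sample size exceeds the threshold $d/\delta$ by a factor of order $d\ln(d/\delta)$. Our results concern learners that minimize the load on each graph, exactly or approximately. They do not cover learners that are only required to meet a worst-case bound such as $d$.

## Appendix A. Properties of the Building Blocks

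**Proof of Lemma 2.** The initial segments form a path, and so do the final segments. A nonempty proper initial segment and a nonempty proper final segment differ in both the first and the last sample point. This gives (a).

In (b), an edge between the two paths requires $|T\cap D|=1$ and equal segments. The segments are then both empty or both full, so there are exactly two such edges.

For (c), the traces are the circular arcs on $m$ points, and there are $m(m-1)+2$ of them. The empty arc has $m$ one-point extensions. An arc of length between $1$ and $m-2$ has two, and an arc of length $m-1$ has one. Hence $|E|=2m(m-1)=2|V|-4$.

The graph is bipartite. It is also planar: place the empty and full arcs at the poles of a sphere, and each arc of length $r$ on the $r$-th parallel, at the longitude of its midpoint. Thus $e(U)\le2|U|-4$ whenever $|U|\ge3$. Give capacity $0$ to the two chosen vertices and $2$ to the others. The condition of Lemma 1(iii) holds for $|U|\ge3$ by this bound, and for $|U|\le2$ because the chosen vertices are not adjacent.

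For (d), orient each cycle cyclically. With a forest factor, root its trees so that the given vertex lies above a root, and send each tree edge to the child. All loads are at most $2$, and those on the cycle through the given vertex equal $1$. Redirect the unit received by this vertex to the other endpoint of its edge. ∎

## Appendix B. Analysis of the Main Construction

### B.1 Position of the Cut

We first check that the pieces of Algorithm 1 interact only where intended.

**Lemma 3 (Structure of the graph).** *For regular $T$, the graph of $\mathcal N(q,a)$ is obtained from the graphs of the spheres, the switches, the root and $\{\emptyset\}$ by the following operations only:*

- *each switch $\Lambda_e$ is glued to $\Sigma_e$ at $w_e$;*
- *the spheres and the root are glued at their common nodes;*
- *the leaf $R_j$ is identified with $\emptyset$ if $T\cap R_j=\emptyset$, and joined to it by an edge if $|T\cap R_j|=1$.*

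**Proof.** We use two observations.

(S) Suppose that all members of one family contain an anchor that all members of another avoid. Their traces are then at distance at least two.

(W) Suppose that two families contain a set $h$ and vary from it on disjoint sets of points. Their graphs then share only the trace of $h$, and their union has no additional edge.

The *signature* of a node is the set of main anchors that it contains. The residues $t_0,\dots,t_K$ are distinct, since $2(t_i-t_{i'})=(i-i')(i+i'+1)$ and both factors are nonzero modulo $q$ when $i\ne i'$. The layers are therefore disjoint. The middle node of a path in step 3 determines its two ends. It follows that all nodes other than the leaves have distinct nonempty signatures.

Distinct links are thus distinct edges of the hypercube of signatures. The members of $\Sigma_e\cup\Lambda_e$ agree with the endpoints of $e$ on every main anchor except the one flipped by $e$.

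*Switches.* The families $\Sigma_e$ and $\Lambda_e$ contain $w_e$ and vary on disjoint sets. Indeed, a sphere varies on a cell only when its label is $*$, and then its switch varies on no cell. So (W) applies.

Let $e$ flip $F$. All members of $\Lambda_e$ contain $F^1$. By (S), this separates $\Lambda_e$ from the root, from $\emptyset$, and from the gates of links that flip another anchor. Any other link flipping $F$ is a parallel edge of the hypercube, so (S) applies with a main anchor.

*Spheres.* Two links with a common node flip different main anchors, and each cell varies in at most one sphere. So (W) applies to their spheres. If two links have no common node and do not both end in leaves, they are disjoint edges of the hypercube. Some coordinate is then constant on both with different values, so (S) applies. The same alternatives hold for a sphere and the root. Moreover, (S) separates $\emptyset$ from the root and from each sphere whose link does not end in a leaf.

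*Leaves.* The members of the sphere ending in $R_j$ contain $R_j$ and are contained in $R_j\cup A_j\cup A_j^1$. These supports are disjoint for different $j$. Traces from two such spheres can therefore be equal or adjacent only if one of them is empty. Comparing each sphere with $\emptyset$ gives the last operation. ∎

**Proof of Proposition 1.** By Lemma 2(a,b), the switch of an active link is a product of two cycles. The switch of an inactive link is the product of a cycle and a forest. The sphere of $e=(u,v)$ contains $u$, $v$ and $w_e$, whose traces are pairwise at distance at least two. Lemma 2(c,d) then provides the following flows on the gate $\Sigma_e\cup\Lambda_e$, with all loads at most $2$.

- If $e$ is inactive, both $u$ and $v$ can have load $0$. The sphere spares these two vertices, and the switch spares $w_e$.
- If $e$ is active, either one of $u,v$ can have load $0$. The sphere spares this vertex and $w_e$.

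For each $i$, the active paths of step 3 define a bijection from layer $i-1$ to layer $i$. The active links therefore form $q$ disjoint paths starting in layer $0$. We call the path starting at $s$ the *main path*. It meets layer $K$ at the state containing $A_{\sigma(T)}$.

(i) Give load $2$ to every vertex of the root. Each gate of the main path spares its earlier node, each other active gate spares its later node, and each inactive gate spares both. Every node then receives flow from at most one piece. A leaf identified with $\emptyset$ receives nothing, because its link is inactive.

It remains to treat the edges from $\emptyset$ to the leaves containing one sample point. Each such leaf ends an active path. If this is not the main path, the leaf has load $0$ so far and takes the edge. Otherwise we give the edge to $\emptyset$, which happens at most once.

(ii) The main path now ends at $R_j$, whose trace is $\{x\}$. Let $W$ consist of the vertices of the root and of all gates on this path. By Lemma 3, $W$ does not contain $\emptyset$.

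Consider the number of edges minus twice the number of vertices. This quantity is $0$ for the root and for an active switch, and $-4$ for a sphere. Gluing two graphs at one vertex adds their values plus $2$. An active gate thus has value $-2$, and attaching it at one node leaves the total unchanged. Attaching the gates of the main path in order gives $e(W)\ge2|W|$. ∎

### B.2 Proof of Theorem 1

**Number of intervals.** A member of a sphere has at most two fixed intervals. Its variable part lies in at most three intervals, which the endpoints of the arc divide into at most five pieces. A member of a switch has at most four intervals from $w_e$, one from $\operatorname{Cyc}(F^2)$ and three from $Z_e$. A member of the root has at most four. Eq. (3) adds at most $k-2$ intervals, for a total of at most $k+6$.

**Forced mistakes.** Let $T$ lie in a single block, with one point in $R_0$ and at least two in each anchor. All other blocks have trace $\emptyset$. The graph of $\mathcal M_\ell$ is the product of the graph of $\mathcal N(q,a_\ell)$ with a product $B$ of $k-2$ cycles.

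Combine the flows of Proposition 1(i) and Lemma 2(d). All loads are at most $k$, and those in $\{\emptyset\}\times B$ are at most $k-1$. The empty trace receives $k-2$ edges of $B$. Redirect them to their other endpoints, which are distinct. All loads remain at most $k$, and the empty trace now has load at most $1$.

Nonempty traces from different classes $\mathcal M_\ell$ are at distance at least two. If neither meets $R_0$, their supports are disjoint. If one does, it comes from a switch and contains an auxiliary anchor that the other avoids. The $k$ graphs are therefore glued only at $\emptyset$, whose total load is at most $k$. Hence $\rho(T)\le k$, and by Eq. (1) every min-max learner has loads at most $k$.

Now let $T=S\cup\{x\}$, where $S$ satisfies the same occupancy conditions. Suppose that the $\ell$-th checksum of $S$ is $0$, and that $x$ lies in a cell $R_j$ of $\mathcal M_\ell$ missed by $S$. Proposition 1(ii) gives a set $W$. The set $U=W\times B$ satisfies $e(U)\ge k|U|$ and contains $\{x\}$ but not $\emptyset$. By Lemma 1(ii), the edge between these two vertices sends its whole unit to $\emptyset$. Every min-max learner therefore errs at $x$ with probability one.

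**Choice of the distribution.** By Bertrand's postulate, there is a prime $q$ with

$$\frac{k}{160\,\delta}\le q\le\frac{k}{80\,\delta}.$$

We have $q\ge3k/2\ge3$, and the assumption on $n$ implies $n\ge160\,kq\ln(720\,kq)$.

In a block $(q,\mathbf a)$, give mass $1/n$ to each cell. Divide the remaining mass, which is at least $1/2$, equally among the $k(8q+k)\le9kq$ anchors. Spread the mass of each interval uniformly over $40n^2$ points. The law of the occupancy counts does not depend on $\mathbf a$.

A point is repeated with probability at most $1/80$. By Chernoff's bound, some anchor receives fewer than two draws with probability at most $9kq\,e^{-n/(144kq)}\le1/80$. Let $E_1$ be the event that neither happens.

The event $E_2$ that $R_0$ receives exactly one draw has probability $(1-1/n)^{n-1}\ge1/e$. Given $E_2$, each other cell is empty with probability $(1-1/(n-1))^{n-1}\ge1/4$.

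Call $\ell$ *sparse* if at least $K/8$ of the cells $R_1,\dots,R_K$ of $\mathcal M_\ell$ are empty. A variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. The number $r$ of sparse indices thus satisfies

$$\mathbb E\big[r\,\mathbf 1_{E_1\cap E_2}\big]\ge k\Big(\frac1{7e}-\frac1{40}\Big)\ge\frac k{40}.$$

Choose $\mathbf a$ uniformly at random, independently of the counts. The $k$ checksums are then independent and uniform. Since $r\le q$, one of the sparse indices has checksum $0$ with conditional probability $1-(1-1/q)^r\ge r/(2q)$. For some fixed $\mathbf a$, this event occurs together with $E_1\cap E_2$ with probability at least $k/(80q)\ge\delta$.

On that event, every min-max learner errs throughout at least $K/8$ cells, so

$$\operatorname{err}(S)\ge\frac K{8n}\ge\frac q{24n}\ge\frac{k}{3840\,n\delta}.\qquad∎$$

## Appendix C. Analysis of the Second Construction

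**Proof of Theorem 2.** One point from each cell $C_{i,1}$ gives a shattered set of size $d$. Conversely, a shattered set of size at least two lies inside one hypothesis and has at most one point per cell. It avoids $C_0$, since every hypothesis meeting it contains $C_0$. The VC dimension is therefore $d$.

Let $M=\lfloor n/(d\ln 2n)\rfloor$, and fix $n^3$ points in each corresponding cell. Let $\mathcal T_u$ be the collection of $(n+1)$-subsets of these points with exactly one point in each $C_{i,u_i}$ and at least two in every other cell.

For $T\in\mathcal T_u$, the edges of $G(T)$ join $h_v$ to $h_v^{-i}$ whenever $v_i=u_i$, and the empty trace is isolated. The graph is thus a disjoint union of stars with at most $d$ leaves, and the star at $h_u$ has exactly $d$. Hence $\rho(T)=d/(d+1)$.

Let $\phi_i(T)$ be the flow sent to $h_u^{-i}$. The load of $h_u$ is at most $d-\gamma$, so $\sum_i\phi_i(T)\ge\gamma$. All collections $\mathcal T_u$ have the same size. By averaging, we can fix $i$ and $(u_j)_{j\ne i}$ so that the mean of $\phi_i$ over $\mathcal T=\bigcup_{u_i}\mathcal T_u$ is at least $\gamma/d$.

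Take the target $h_u^{-i}$, which does not depend on $u_i$. Give mass $1/n$ to the $d-1$ *light* cells $C_{j,u_j}$, $j\ne i$. Give equal mass $p$ to the other $N=dM-d+2$ cells, and distribute each mass uniformly over the fixed points of its cell. For fixed $d$, we have $np=\ln 2n+o(1)$.

Let $E$ be the event that the $n$ draws are distinct, each light cell is hit once, one cell $C_{i,b}$ is empty, and all remaining cells are hit at least twice. We estimate its probability in three steps.

1. The light cells are each hit once with probability $(1+o(1))e^{1-d}$.
2. Given this, a specified cell $C_{i,b}$ is empty with probability $(1-1/N)^{n-d+1}=(1+o(1))/(2n)$.
3. Given both, some remaining cell is hit at most once with probability at most $(1+o(1))N\ln(2n)/(2n)=1/2+o(1)$. A point is repeated with probability at most $1/n$.

The $M$ choices of $b$ give disjoint events. For large $n$,

$$\Pr[E]\ge(1-o(1))\,e^{1-d}\frac{M}{4n}\ge\frac{e^{-d}}{2d\ln n}.$$

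All samples in $E$ are equally likely. Adding a uniform point of the empty cell therefore produces a uniform element of $\mathcal T$. Let $Z(S)\in[0,1]$ be the mean of $\phi_i$ over this added point. Then $\operatorname{err}(S)\ge pZ(S)$ and $\mathbb E[Z\mid E]\ge\gamma/d$. It follows that $Z\ge\gamma/(2d)$ with conditional probability at least $\gamma/(2d)$. Since $p\ge(\ln n)/n$ for large $n$, the theorem follows. ∎

**Proof of Corollary 1.** Part (b) follows from Theorem 2, with $\gamma=d-C$ and $\gamma=d-Cd/(d+1)$ respectively.

For the negative half of (a), add to $\mathcal F_d$ the empty set and all unions of $C_0$ with at most one cell $C_{i,b}$ for each $i$. The resulting class is intersection-closed and has VC dimension $d$, by the same argument as above. For $T\in\mathcal T_u$, its graph is a disjoint union of cubes of dimension at most $d$, and $\rho(T)=d/2$. The vertex $h_u$ keeps its $d$ edges. When $d\ge2$, a min-max learner gives it load at most $\lceil d/2\rceil\le d-1$. The preceding proof therefore applies with $\gamma=1$.

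The positive half uses the standard chain structure of classes of dimension one (see [18]). Fix $f_0\in\mathcal H$, and predict $f_0(x)$ whenever both labels are consistent. If a vertex received two edges, in directions $x$ and $y$, then this vertex, its two neighbors and $f_0$ would shatter $\{x,y\}$. All loads are thus at most $1$, so the learner is min-max.

For a target $f$, let $D_h=(h\oplus f)\cap(f_0\oplus f)$. These sets form a chain, since two incomparable ones would yield a pair shattered by $f,f_0,h,h'$. Every mistake lies in some $D_h$ missed by the sample. If the error exceeds $\varepsilon$, the sample therefore misses a member of the chain of mass greater than $\varepsilon$. It then misses the intersection of all such members, which is a fixed set of mass at least $\varepsilon$ because the domain is countable. This has probability at most $e^{-n\varepsilon}$. ∎
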